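# A Five-Direction Theorem for Symmetric Noise in Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Under symmetric noise, the conditional density of an effect given its causes is symmetric. If the variables are observed through an unknown linear map, any direction could be the axis of the effect. We ask how many directions can pass this symmetry test. We prove that a positive $C^2$ density on the plane that vanishes at infinity and passes in five directions is elliptical or, in suitable coordinates, has the symmetry of a regular polygon. All five regression functions are then affine. A nonlinear mechanism therefore leaves at most four candidates for the effect axis, and four can occur. Equivalently, if $f$ is not affine, at most three of the models $Y=f(X)+aX+\sigma(X)N$, $a\in\mathbb R$, have symmetric conditionals in the anticausal direction. In $d$ dimensions, the directions that pass form a set of Hausdorff dimension at most $d-2$ unless the density is elliptical. This bound is also attained.

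## 1 Introduction

Functional causal models orient an edge by assuming a form for the mechanism that the reversed factorization cannot share. Linear non-Gaussian models (Shimizu et al., 2006) and nonlinear additive noise models (Hoyer et al., 2008) are the standard examples. Lin et al. (2025) studied heteroscedastic symmetric noise models (HSNMs), in which $Y=f(X)+\sigma(X)N$ with $N$ symmetric. They observed that the projection of the score $\nabla\log p$ on the effect axis has zero skewness, and they built the algorithm SkewScore on this fact.

The score can be projected on any direction, and the symmetry behind their criterion makes sense along any family of parallel lines. This raises a question: *in how many directions can one density have symmetric conditionals?* The answer measures the ambiguity that remains when the causal variables are linearly mixed. It also counts the linear trends that can hide an ordinary causal direction.

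For planar densities, SkewScore gives a partial answer. As a function of the direction it is a cubic form, so it has at most three zeros unless it vanishes identically. However, it does vanish identically for every centrally symmetric density, such as that of $Y=\tanh X+N$ with Gaussian $X$ and $N$. Changing the odd test function does not help. Moreover, a density with the symmetry of a regular $m$-gon passes in $m$ directions, so there is no bound for all densities.

In this work, we show that large counts always come from linear symmetry. Five directions force every regression function to be affine, and four do not. The result needs no independent noise, unimodality, analyticity or moment condition. It gives an explicit failure bound for order search in multivariate HSNMs and a characterization of planar elliptical densities by five directions.

We then study unknown linear mixing of three or more variables. The set of candidate axes remains thin, but it can be a continuum.

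## 2 Related Work

**Identifiability with heteroscedastic noise.** Zhang and Hyvärinen (2009) classified the reversible additive noise models. For location-scale models, Immer et al. (2023) and Strobl and Lasko (2023) derived a differential equation that reversible models must satisfy, and Xia et al. (2026) extended identifiability to bounded variables. These results exclude a reverse model with independent noise. We exclude any reverse model with symmetric conditionals. The closest work is Lin et al. (2025). Under nondegeneracy conditions, they show that their criterion fails only on a null set of a finite-dimensional space of functions $f$, and they give an informal multivariate argument.

**Unknown linear mixing.** Building on Rolland et al. (2022), Welch et al. (2024) identify linearly mixed variables up to upstream layers, assuming nonlinear mechanisms and additive Gaussian noise. Ng et al. (2026) allow heteroscedastic Gaussian noise and nonlinear mixing, using several environments. We consider one distribution and arbitrary symmetric noise.

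**Symmetry in several directions.** Eaton (1986) characterized spherical laws by linear conditional means in all directions. We assume neither linearity nor infinitely many directions. Two directions allow many nonlinear examples, among them the densities with Gaussian conditionals (Arnold et al., 1999), whose reflections compose to integrable maps of the type introduced by Quispel et al. (1988). Tabachnikov (2021) studies reflections of a single oval along parallel chords. Our proof uses two classical ideas: action-angle coordinates (Arnold, 1989), and the fact that a time-reversible signal has real higher-order spectra (Brillinger and Rosenblatt, 1967).

## 3 Problem Setup and Preliminaries

**Symbols and notations.** Let $\mathcal P_d$ be the set of positive $C^2$ functions on $\mathbb R^d$ that tend to zero at infinity. We do not normalize them, so restrictions to affine subspaces stay in the class. A *direction* is a nonzero vector up to scaling. A function is *elliptical* if it is radial in some affine coordinates. For $a,b\in\mathbb C^2$, put $a\wedge b=a_1b_2-a_2b_1$.

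### 3.1 Sink Directions

**Definition 1.** A direction $v$ is a *sink direction* of $p\in\mathcal P_d$ if the restriction of $p$ to each line parallel to $v$ is symmetric about some point of that line. The set of sink directions is $\Sigma(p)$. The *reflection* $S_v$ reflects each such line about its center of symmetry.

In linear coordinates $(x,y)$ whose last axis is $v$, the definition says that $Y$ is conditionally symmetric given $X$, about some function $f(X)$. Then
$$S_v(x,y)=(x,\,2f(x)-y).$$
We call $f$ the *regression function*. It is affine exactly when $S_v$ is. The axis of every sink of an HSNM is a sink direction, and $\Sigma(p)$ transforms with the data under invertible linear maps.

**Fact 1.** *The centers are unique. Each $S_v$ is a $C^2$ involution with Jacobian determinant $-1$ that preserves $p$. The set $\Sigma(p)$ is closed.*

**Fact 2.** *In suitable affine coordinates, the affine maps preserving $p$ form a closed subgroup of $O(d)$.*

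Both facts are proved in Appendix A.

### 3.2 Skewness of the Score in an Arbitrary Direction

For a density $p$ whose score has three moments, define
$$K(v)=\mathbb E\big[(v\cdot\nabla\log p)^3\big].$$
The statistics of Lin et al. (2025) are the values of $|K|$ on the coordinate axes. Their argument shows that $K$ vanishes on $\Sigma(p)$. If $p$ is centrally symmetric, the score has a symmetric law and $K\equiv0$.

## 4 Causal Discovery with the Five-Direction Theorem

### 4.1 Identification in the Bivariate Case

We first explain where the number five comes from. Rotate the gradient of $p$ by a right angle and follow its flow $x(t)$, which runs around the level curves. If $v$ is a sink direction, $S_v$ reverses this flow, so the periodic signal $v\wedge x(t)$ is time-reversible. SkewScore measures the third moment of the velocity of this signal:
$$K(v)=\int c^{-2}\oint_{\{p=c\}}(v\wedge\dot x)^3\,\mathrm dt\,\mathrm dc .$$

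We use fourth-order information. Reversibility makes a product of four Fourier coefficients real whenever their frequencies sum to zero. The imaginary part of this product is a quartic form in $v$, so five directions make it vanish identically. This prevents different frequencies from cancelling in the equation for area preservation, and only a linear symmetry survives.

**Theorem 1.** *Suppose $p\in\mathcal P_2$ has at least five sink directions. Then $S_v$ is affine for every $v\in\Sigma(p)$. In suitable affine coordinates, one of the following holds.*

1. *The function $p$ is radial, and every direction is a sink direction.*
2. *The function $p$ is invariant under the symmetry group of a regular $m$-gon for some $m\ge5$, and $\Sigma(p)$ consists of $m$ equally spaced directions.*

The proof is in Appendix B. The first consequence concerns causal pairs.

**Corollary 1.** *Let $(X,Y)$ have a density in $\mathcal P_2$, and let $Y$ be conditionally symmetric about a non-affine function of $X$.*

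1. *For any invertible matrix $H$, the law of $H(X,Y)^\top$ has at most four sink directions. It therefore determines the cause $X$, up to scale, among at most four linear functions of the observations.*
2. *There are at most three $a\in\mathbb R$ for which $X$ is conditionally symmetric given $Y+aX$.*

In particular, fix a non-affine $f$, a scale $\sigma$, a cause and a symmetric noise, with joint density in $\mathcal P_2$. Symmetry then identifies the direction of $Y=f(X)+aX+\sigma(X)N$ for all but at most three values of $a$. When $f$ is odd, $\sigma$ is even and $X$ is symmetric, Assumption 1 of Lin et al. (2025) fails for every $a$, but this conclusion still holds.

**Example 1 (the bounds are sharp).** For $0<\tau<1$, let
$$p(x,y)\propto(\cosh x\cosh y-\tau\sinh x\sinh y)^{-2}=\frac{\operatorname{sech}^2(y-f(x))}{\cosh^2x-\tau^2\sinh^2x},$$
where $f(x)=\operatorname{artanh}(\tau\tanh x)$. This is a nonlinear additive model with logistic noise, of the reversible kind considered by Zhang and Hyvärinen (2009). It is invariant under $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(-y,-x)$. Both axes and both diagonals are therefore sink directions, and the exceptional trends are $a=0,\pm1$.

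The second consequence concerns elliptical densities.

**Corollary 2.** *Let $U$ be a set of at least five directions in the plane. The following are equivalent.*

1. *Every $p\in\mathcal P_2$ with $U\subseteq\Sigma(p)$ is elliptical.*
2. *No invertible linear map sends $U$ into a finite set of equally spaced directions.*

*For example, the slopes $0,1,2,\pi,\infty$ have this property.*

The same condition on $U$ decides whether X-rays determine planar convex bodies (Gardner and McMullen, 1980). Both corollaries are proved in Appendix C.

### 4.2 Order Search

Consider a directed acyclic graph with $e$ edges and the model
$$X_i=f_i(X_{\mathrm{pa}(i)})+\sum_{k\in\mathrm{pa}(i)}a_{ki}X_k+\sigma_i(X_{\mathrm{pa}(i)})N_i .\tag{1}$$
Here $f_i,\sigma_i\in C^2$ and $\inf\sigma_i>0$. The noises are independent and have even densities in $\mathcal P_1$.

We use the order search of Lin et al. (2025), with an exact symmetry test in place of the skewness statistic. At each step, delete the lowest-indexed variable that is conditionally symmetric given the other remaining variables. Output the variables in reverse order of deletion.

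**Corollary 3.** *Fix the mechanisms, scales and noises in (1). Assume $\partial_{x_k}^2f_i\not\equiv0$ for every edge $k\to i$. Draw the coefficients $a_{ki}$ independently from laws that give no point more than mass $\varepsilon$. Then the search returns a topological order with probability at least $1-3e\varepsilon$. In particular, it succeeds for Lebesgue-almost every choice of coefficients.*

The proof is in Appendix C. The bound does not depend on the complexity of the mechanisms or on the noise laws.

## 5 Case Study: Linear Mixing of Three or More Variables

Theorem 1 applies to every planar slice of a density. This gives a dichotomy in all dimensions.

**Theorem 2.** *Let $p\in\mathcal P_d$ with $d\ge2$.*

1. *If a two-dimensional subspace $V$ contains five sink directions, the reflection of each is affine on every translate of $V$.*
2. *Either $p$ is elliptical, or $\Sigma(p)$ has Hausdorff dimension at most $d-2$ in the $(d-1)$-dimensional space of directions.*

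The proof is in Appendix D. Heteroscedastic Gaussian noise already attains the bound.

**Example 2.** Let $Q(x)=x_1^2+\dots+x_{d-1}^2-x_d^2$ and $p\propto\exp(-|x|^2-Q(x)^2)$. If $Q(v)=0$, then $Q$ is affine on every line parallel to $v$, so the conditional law on each such line is Gaussian. These directions form a sphere of dimension $d-2$. The density is not elliptical, because on lines through its mode $\log p$ is quadratic in these directions and quartic in all others.

A continuum of candidates can occur even when each candidate is the sink of a complete HSNM.

**Example 3.** Let $N_1,N_2,N_3$ be independent, with densities proportional to $(1+n^2)^{-3/2}$, $(1+n^2)^{-3}$ and $(1+n^2)^{-2}$. These are rescaled Student's $t$ laws. Put
$$X_1=N_1,\qquad X_2=\sqrt{1+X_1^2}\,N_2,\qquad X_3=\frac{X_1X_2^2}{1+X_1^2}+\Big(1+\frac{X_2^2}{1+X_1^2}\Big)N_3 .$$
Write $f$ and $\sigma$ for the location and scale in the last equation, and set $M=\begin{pmatrix}x_1&x_2\\x_2&x_3\end{pmatrix}$. Then
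$$\det(M+\mathrm iI)=(x_1+\mathrm i)(x_3-f+\mathrm i\sigma).$$
Multiplying the three conditional densities gives $p\propto\det(I+M^2)^{-2}$, a matrix Cauchy law of the type studied by Hua (1963).

This law is invariant under the linear maps $M\mapsto OMO^\top$ with $O$ orthogonal. These maps carry the sink axis to the direction of every rank-one symmetric matrix. A continuum of mixing matrices, with different sink axes, therefore produces the same observed law.

Thus the identification of the sink layer by Welch et al. (2024) does not extend to all symmetric heteroscedastic models. The scales in this example are unbounded, whereas Lin et al. (2025) assume bounded scales.

## 6 Conclusion

A nonlinear causal pair with symmetric noise has at most four candidate effect axes and at most three linear trends that hide its direction. Both bounds are sharp. In higher dimensions, the candidate axes of a non-elliptical density have codimension at least one, which is also sharp. These are population results, and we give no finite-sample guarantees. We also leave open the classification of planar densities with exactly four sink directions, including whether all four regression functions can be non-affine.

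## References

- B. C. Arnold, E. Castillo and J. M. Sarabia. *Conditional Specification of Statistical Models*. Springer, 1999.
- V. I. Arnold. *Mathematical Methods of Classical Mechanics*. Springer, 1989.
- D. R. Brillinger and M. Rosenblatt. Computation and interpretation of $k$-th order spectra. In *Spectral Analysis of Time Series*. Wiley, 1967.
- M. L. Eaton. A characterization of spherical distributions. *J. Multivariate Anal.*, 1986.
- R. J. Gardner and P. McMullen. On Hammer's X-ray problem. *J. London Math. Soc.*, 1980.
- P. Hoyer et al. Nonlinear causal discovery with additive noise models. *NeurIPS*, 2008.
- L. K. Hua. *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains*. AMS, 1963.
- A. Immer et al. On the identifiability and estimation of causal location-scale noise models. *ICML*, 2023.
- Y. Lin et al. A skewness-based criterion for addressing heteroscedastic noise in causal discovery. *ICLR*, 2025.
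- P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge, 1995.
- I. Ng et al. Causal representation learning from general environments under nonparametric mixing. arXiv:2604.23800, 2026.
- G. R. W. Quispel, J. A. G. Roberts and C. J. Thompson. Integrable mappings and soliton equations. *Phys. Lett. A*, 1988.
- P. Rolland et al. Score matching enables causal discovery of nonlinear additive noise models. *ICML*, 2022.
- S. Shimizu et al. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 2006.
- E. V. Strobl and T. A. Lasko. Identifying patient-specific root causes with the heteroscedastic noise model. *J. Comput. Sci.*, 2023.
- S. Tabachnikov. Remarks on rigidity properties of conics. arXiv:2110.08909, 2021.
- R. Welch, J. Zhang and C. Uhler. Identifiability guarantees for causal disentanglement from purely observational data. *NeurIPS*, 2024.
- X. Xia, L. Chen, Y. Hu and C. Li. Learning a directed acyclic graph with additive heteroscedastic errors. arXiv:2605.26515, 2026.
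- K. Zhang and A. Hyvärinen. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.

## Appendix A. Proofs of Supporting Facts

**Proof of Fact 1.** Two centers on one line would make the restriction of $p$ periodic. This is impossible because $p$ is positive and vanishes at infinity.

Let $x_k\to x$ and $v_k\to v$ with $v_k\in\Sigma(p)$, and let $x_k+t_kv_k$ be the center of the line through $x_k$. Since $p(x_k+2t_kv_k)=p(x_k)\to p(x)>0$, the sequence $t_k$ is bounded. Each of its limit points gives a center of the line $x+\mathbb Rv$. Hence $\Sigma(p)$ is closed and regression functions are continuous.

Use coordinates $(x,y)$ with last axis $v$. Given $x_0$, choose $y_0$ with $\partial_yp(x_0,y_0)\ne0$. By symmetry, $\partial_yp(x_0,2f(x_0)-y_0)\neq0$. The continuous function $f$ solves $p(x,2f(x)-y_0)=p(x,y_0)$, so it is $C^2$ near $x_0$ by the implicit function theorem. The other claims follow from the formula for $S_v$. ∎

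**Proof of Fact 2.** For small $c>0$, the set $\{p\ge c\}$ is compact and has interior points. An affine map preserving $p$ preserves the uniform law on this set, and hence its mean and covariance. Choose coordinates in which these are $0$ and $I$. The maps are then orthogonal, and they form a closed group by continuity of $p$. ∎

## Appendix B. Proof of Theorem 1

Fix distinct sink directions $v_1,\dots,v_5$ with reflections $S_1,\dots,S_5$. Put $\ell_j(x)=v_j\wedge x$, so that $\ell_j\circ S_j=\ell_j$. Let $B$ be any disc containing a fixed point of each $S_j$. We will show that each $S_j$ is affine on $B$.

### B.1 Angle coordinates

**Lemma 1.** *There is an open interval $I$ and a $C^1$ diffeomorphism $\gamma$ from $I\times\mathbb R/2\pi\mathbb Z$ onto an open annulus $\mathcal A$ such that every line meeting $B$ meets $\mathcal A$, and*
$$\partial_c\gamma\wedge\partial_\theta\gamma=J(c),\qquad S_j\gamma(c,\theta)=\gamma(c,\phi_j(c)-\theta).\tag{2}$$
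*Here $J$ is positive and continuous, the $\phi_j$ are $C^1$, and $\phi_1=0$.*

**Proof.** By Sard's theorem, $p$ has a regular value $c_0$ with $0<c_0<\inf_Bp$. Let $W$ be the component of $\{p>c_0\}$ containing $B$. It is bounded by finitely many Jordan curves. Let $C$ be the outer one. Every line meeting $B$ meets $C$. Each $S_j$ is a homeomorphism of the plane that preserves $p$ and fixes a point of $W$. It therefore preserves $W$ and $C$.

For a small interval $I$ around $c_0$, the component $\mathcal A$ of $p^{-1}(I)$ containing $C$ is an annulus with one regular level curve for each $c\in I$. Each $S_j$ preserves $\mathcal A$ and each of these curves.

The field $F=(-\partial_2p,\partial_1p)$ is $C^1$ and tangent to the curves. Its period on the curve of level $c$ is a $C^1$ function, which we write as $2\pi J(c)$. Choose a $C^1$ transversal parametrized by $c$. Let $\gamma(c,\theta)$ be the point reached from it after flowing for time $J(c)\theta$. Since $a\wedge F=a\cdot\nabla p$ and $p(\gamma)=c$,
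$$\partial_c\gamma\wedge\partial_\theta\gamma=J(c)\,\partial_c\gamma\cdot\nabla p=J(c).$$
Thus the bijection $\gamma$ is a diffeomorphism.

A map that preserves $p$ and has determinant $-1$ sends $F$ to $-F$. So $S_j$ reverses the flow, which gives the second identity in (2). Finally, shifting $\theta$ by $\phi_1(c)/2$ makes $\phi_1=0$ and leaves the Jacobian unchanged. ∎

Let $\gamma_n(c)\in\mathbb C^2$ be the Fourier coefficients of $\gamma$ in $\theta$. They are $C^1$ and satisfy $\gamma_{-n}=\bar\gamma_n$. Put $z_j=e^{\mathrm i\phi_j}$. The identities $\ell_j\circ S_j=\ell_j$ and (2) give
$$z_j^n\,\ell_j(\gamma_n)=\ell_j(\bar\gamma_n),\tag{3}$$
$$\sum_{m+n=k}\mathrm in\,\gamma_m'\wedge\gamma_n=J\,\mathbf 1_{\{k=0\}}.\tag{4}$$
The series converges absolutely by Parseval's identity and the Cauchy–Schwarz inequality.

### B.2 The algebraic consequence of five directions

Fix $c$. Let $q\ge0$ generate the group $\{n\in\mathbb Z:z_j^n=1\text{ for all }j\}$. For $\nu\in\mathbb Z/q\mathbb Z$, define the real vector space
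$$E_\nu=\{\xi\in\mathbb C^2:\ z_j^\nu\,\ell_j(\xi)=\ell_j(\bar\xi)\text{ for all }j\}.$$
If $q=0$, the classes $\nu$ are integers. By (3), $\gamma_n\in E_n$. We also have $E_0=\mathbb R^2$ and $E_{-\nu}=\overline{E_\nu}$.

Call $\xi$ *non-real* if $\xi\wedge\bar\xi\ne0$. In that case $\ell_j(\xi)\ne0$ for all $j$.

**Lemma 2.** *If $\nu\ne0$, then $\dim_{\mathbb R}E_\nu\le1$. If $E_\mu$ contains a non-real vector $\xi$, then $\mu\ne-\mu$ and the following hold.*

*(a) If a nonzero complex multiple of $\xi$ lies in $E_\nu$, then $\nu=\mu$.*

*(b) Suppose $\mu+\nu=\mu'+\nu'\ne0$ and $E_\nu,E_{\mu'},E_{\nu'}$ are nonzero. Then $\{\mu',\nu'\}=\{\mu,\nu\}$.*

**Proof.** On $E_\nu$, the form $\ell_j$ takes values in the real line $L_j=\{w\in\mathbb C:z_j^\nu w=\bar w\}$. If $\nu\neq0$, some $L_k$ differs from $L_1$. Take a third index $r$ and write $\ell_r=\alpha\ell_1+\beta\ell_k$ with nonzero real $\alpha,\beta$. If $\eta\in E_\nu$ and $\ell_r(\eta)=0$, then $\alpha\ell_1(\eta)=-\beta\ell_k(\eta)\in L_1\cap L_k=\{0\}$, so $\eta=0$. Thus $\ell_r$ embeds $E_\nu$ in $L_r$, which proves the dimension bound.

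The class $\mu$ is nonzero because $E_0$ is real. If $\mu=-\mu$, then $E_\mu$ contains the independent vectors $\xi$ and $\bar\xi$, contradicting the bound.

For (a), $\lambda\xi\in E_\nu$ gives $z_j^\nu=(\bar\lambda/\lambda)z_j^\mu$ for all $j$. Since $z_1=1$, we have $\bar\lambda/\lambda=1$, and hence $\nu=\mu$.

For (b), choose nonzero $\eta\in E_\nu$, $\xi'\in E_{\mu'}$ and $\eta'\in E_{\nu'}$. The definition of these spaces gives
$$\ell(\xi)\,\ell(\eta)\,\ell(\bar\xi')\,\ell(\bar\eta')=\ell(\bar\xi)\,\ell(\bar\eta)\,\ell(\xi')\,\ell(\eta')$$
for $\ell=\ell_1,\dots,\ell_5$. Both sides are binary quartic forms in $\ell$. They agree at five pairwise non-proportional points, so they are identical.

By unique factorization, $\xi$ is proportional to one of $\bar\xi,\bar\eta,\xi',\eta'$. The first is impossible because $\xi$ is non-real. By (a), the second would give $\mu=-\nu$, which is excluded. The last two give $\mu'=\mu$ or $\nu'=\mu$. ∎

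### B.3 The phases do not depend on the level

**Lemma 3.** *Each $\phi_j$ is constant on $I$.*

**Proof.** Suppose $\phi_j'\ne0$ on a subinterval. There, $z_j(c)$ is a root of unity for only countably many $c$. For each $n$, the points where $\gamma_n=0$ and $\gamma_n'\ne0$ are isolated zeros of $\gamma_n$, so they are also countable. Choose $c$ in the subinterval outside all these sets. At this point $q=0$, and $\gamma_n=0$ implies $\gamma_n'=0$.

The Jordan curve $\gamma(c,\cdot)$ has signed area
$$\pi\sum_n\mathrm in\,\bar\gamma_n\wedge\gamma_n\neq0.$$
Hence $\gamma_m$ is non-real for some $m\neq0$. Apply Lemma 2(b) with $\mu=\nu=m$. It shows that the sum (4) for $k=2m$ has only one possibly nonzero term, namely $\mathrm im\,\gamma_m'\wedge\gamma_m$. Therefore $\gamma_m'(c)=\lambda\gamma_m(c)$ for some $\lambda\in\mathbb C$.

Near $c$, equation (3) reads $z_r^m=\ell_r(\bar\gamma_m)/\ell_r(\gamma_m)$. Its logarithmic derivative is
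$$\mathrm im\,\phi_r'(c)=\bar\lambda-\lambda\qquad(r=1,\dots,5).$$
Since $\phi_1=0$, all five derivatives vanish at $c$. This is a contradiction. ∎

### B.4 Only one pair of frequency classes survives

By Lemma 3, $q$ and the spaces $E_\nu$ do not depend on $c$. For $\nu\in\mathbb Z/q\mathbb Z$, put
$$\gamma^\nu=\sum_{n\equiv\nu}\gamma_n(c)e^{\mathrm in\theta}.$$
This function is $C^1$. If $q=0$ it is a single term, and if $q>0$ it is a finite linear combination of translates of $\gamma$. We have $\gamma^{-\nu}=\overline{\gamma^\nu}$.

The function $\gamma^0$ is real and even in $\theta$, because its coefficients lie in $\mathbb R^2$. If $\nu\ne0$ and $E_\nu=\mathbb R\xi_\nu\neq0$, then $\gamma^\nu=u_\nu\xi_\nu$ for a scalar function $u_\nu$ with real Fourier coefficients. Consequently,
$$u_\nu(c,\phi_j-\theta)=z_j^\nu\,\overline{u_\nu(c,\theta)}.\tag{5}$$
If $E_\nu=0$, then $\gamma^\nu=0$.

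For vector functions $F,G$ and scalar functions $g,h$, define
$$[F,G]=\partial_cF\wedge\partial_\theta G+\partial_cG\wedge\partial_\theta F,\qquad \{g,h\}=\partial_cg\,\partial_\theta h-\partial_\theta g\,\partial_ch .$$
For a constant vector $\xi$, we have $[g\xi,G]=\{g,\xi\wedge G\}$. Grouping (4) by classes gives
$$\sum_{\mu+\nu=\kappa}[\gamma^\mu,\gamma^\nu]=2J\,\mathbf 1_{\{\kappa=0\}}.\tag{6}$$

Take $\kappa=0$ and $\theta=0$. The term $[\gamma^0,\gamma^0]$ vanishes there because $\gamma^0$ is even. Every other nonzero term has the form $(\xi_\mu\wedge\bar\xi_\mu)\{u_\mu,\bar u_\mu\}$. Since $J>0$, there is a class $\mu$ for which $\xi=\xi_\mu$ is non-real and, with $u=u_\mu$, the open set
$$\Omega=\{(c,\theta):\{u,\bar u\}\ne0\}$$
is nonempty. On $\Omega$, the differentials $\mathrm du$ and $\mathrm d\bar u$ are independent. A scalar function $h$ with $\{u,h\}=\{\bar u,h\}=0$ therefore has $\mathrm dh=0$ on $\Omega$.

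We claim that $\mathrm d\gamma^\nu=0$ on $\Omega$ for every $\nu\ne\pm\mu$. We may assume $E_\nu\ne0$. Apply Lemma 2(b) to $(\mu,\nu)$ and to $(-\mu,\nu)$. Equation (6) with $\kappa=\nu\pm\mu$ then reduces to
$$\{u,\xi\wedge\gamma^\nu\}=0,\qquad\{\bar u,\bar\xi\wedge\gamma^\nu\}=0.\tag{7}$$

If $\nu\ne0$, Lemma 2(a) shows that $\xi\wedge\xi_\nu$ and $\bar\xi\wedge\xi_\nu$ are nonzero. Then (7) gives $\{u,u_\nu\}=\{\bar u,u_\nu\}=0$, and the claim follows.

If $\nu=0$, substitute $-\theta$ for $\theta$ in the first identity of (7). By (5) with $j=1$, this replaces $u$ by $\bar u$, while $\gamma^0$ is unchanged. Thus $\{\bar u,\xi\wedge\gamma^0\}=0$ as well, so $\mathrm d(\xi\wedge\gamma^0)=0$ on $\Omega$. The map $w\mapsto\xi\wedge w$ is injective on $\mathbb R^2$, which proves the claim.

On $\Omega$, equation (6) with $\kappa=0$ now becomes
$$(\xi\wedge\bar\xi)\{u,\bar u\}=J.$$
Because $J$ is positive and continuous, this identity shows that $\Omega$ is closed. By connectedness, $\Omega$ is the whole of $I\times\mathbb R/2\pi\mathbb Z$.

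Hence $\gamma^\nu$ is constant for all $\nu\ne\pm\mu$. Such a constant is zero when $\nu\ne0$, since $\gamma^\nu$ has mean zero in $\theta$. We conclude that
$$\gamma=b+u\xi+\bar u\bar\xi\qquad\text{for a constant }b\in\mathbb R^2.$$

### B.5 Completion of the proof

The map $w\mapsto b+w\xi+\bar w\bar\xi$ is a real affine isomorphism from $\mathbb C$ to $\mathbb R^2$. By (2) and (5), $S_j$ acts on $\mathcal A$ in this coordinate as $w\mapsto z_j^\mu\bar w$. Thus $S_j$ agrees on $\mathcal A$ with an affine map $R_j$.

We have $S_j(x+tv_j)=S_j(x)-tv_j$. Since $\mathcal A$ is open, $R_j$ satisfies the same identity. The two maps therefore agree on every line parallel to $v_j$ that meets $\mathcal A$, and in particular on $B$. The disc $B$ can be arbitrarily large, so $S_j$ is affine. Every sink direction can be included among the five.

Pass to the coordinates of Fact 2. The sink directions correspond exactly to the orthogonal reflections preserving $p$. A closed subgroup of $O(2)$ with at least five reflections is either $O(2)$ or a dihedral group with $m\ge5$ reflections. These are the two stated cases. ∎

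## Appendix C. Proofs of the Corollaries

**Proof of Corollary 1.** The effect axis has a non-affine reflection, so Theorem 1 gives $|\Sigma(p)|\le4$. This count is invariant under $H$. The cause is, up to scale, the linear function that annihilates the effect axis. This proves part 1.

The density of $(X,Y+aX)$ is $p(x,y-ax)$. It is symmetric in $x$ for every $y$ exactly when $(1,-a)\in\Sigma(p)$. These directions are distinct from one another and from $(0,1)$, so there are at most three. The argument applies equally to unnormalized functions in $\mathcal P_2$. ∎

**Proof of Corollary 2.** Theorem 1 shows that condition 2 implies condition 1. Conversely, for $m\ge5$, the function
$$\exp\Big(-|w|^2+\frac{\operatorname{Re}w^m}{1+|w|^{2m}}\Big),\qquad w\in\mathbb C,$$
has the symmetry of a regular $m$-gon. It is not elliptical, since an elliptical function with this symmetry is radial. Its linear images give a counterexample whenever condition 2 fails.

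Cross-ratios of equally spaced directions are algebraic, and linear maps preserve cross-ratios. The slopes $0,1,\pi,\infty$ have a transcendental cross-ratio, which proves the last claim. ∎

**Proof of Corollary 3.** Consider the deletion order obtained by always removing the lowest-indexed true sink. Name the variables so that this order is $d,d-1,\dots,1$, keeping the original priorities for the search. The marginal density of $X_1,\dots,X_m$ is the product of the first $m$ factors of (1).

For an edge $k\to l$, let $B_{kl}$ be the event that $X_k$ is conditionally symmetric given the other variables among $X_1,\dots,X_l$. It is a closed set of coefficient vectors, by the limiting argument in Fact 1.

True sinks always pass the test. The search can therefore depart from the order above only if, at some stage $m$, a variable $X_k$ passes while it still has a child. Let $l\le m$ be its last remaining child. The factors with indices $l+1,\dots,m$ do not involve $x_k$, so $B_{kl}$ occurs.

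It remains to show that $\Pr(B_{kl})\le3\varepsilon$. Condition on all coefficients except $a=a_{kl}$. Fix the other coordinates among the first $l$ at values for which $f_l$ is non-affine in $x_k$. The resulting slice of the marginal density has the form
$$g_a(x_k,x_l)=g_0(x_k,x_l-ax_k).$$

The function $g_0$ is positive and $C^2$. All its factors are bounded. The factor of $X_k$ tends to zero as $|x_k|\to\infty$, and the factor of $X_l$ tends to zero as $|x_l|\to\infty$, uniformly for bounded $x_k$. Thus $g_0\in\mathcal P_2$.

The $x_l$-axis is a sink direction of $g_0$ with a non-affine regression function. By Corollary 1, $B_{kl}$ holds for at most three values of $a$. A union bound over the edges completes the proof. ∎

## Appendix D. Proof of Theorem 2

Part 1 is Theorem 1 applied to each translate of $V$. The same argument shows that if $V$ contains infinitely many sink directions, every parallel slice is elliptical. All directions of $V$ are then sink directions.

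For $d=2$, part 2 follows from Theorem 1. For $d\ge3$, we use two results from Mattila (1995, Chapters 8 and 10), with $\mathcal H^t$ denoting Hausdorff measure.

- A compact subset of $\mathbb R^n$ of dimension greater than $t$ contains a compact set $A$ with $0<\mathcal H^t(A)<\infty$.
- If $A\subset\mathbb R^n$ is compact, $0<\mathcal H^t(A)<\infty$ and $n-1<t<n$, then for $\mathcal H^t$-almost every $x\in A$, almost every line through $x$ meets $A$ in a set of dimension $t-n+1$.

Suppose $\Sigma(p)$ has dimension greater than $d-2$. Apply these results with $n=d-1$ in an affine chart of the projective space of directions. They give a direction $v$ such that almost every projective line through $v$ contains infinitely many sink directions. By the first paragraph, each such line lies entirely in $\Sigma(p)$. Their union is dense and $\Sigma(p)$ is closed, so every direction is a sink direction.

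Now fix any direction $v$. Every line in $\mathbb R^d$ lies in a translate of a two-dimensional subspace containing $v$. By part 1, $S_v$ is affine on every line, so it is affine. In the coordinates of Fact 2, $p$ is therefore invariant under the orthogonal reflection in every direction. These reflections generate $O(d)$, so $p$ is elliptical. ∎
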